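# Tight Round Bounds for Capacitated Vertex Cover with Little or No Capacity Violation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grandoni, Könemann, Panconesi and Sozio gave a fast distributed approximation algorithm for capacitated vertex cover that exceeds the capacities by a constant factor. We determine the number of rounds needed when the violation is only additive, or is forbidden altogether. Our results concern feasible instances on simple $n$-vertex graphs in the LOCAL model. They assume $0<\epsilon\le 1/4$, and that the ratios $c/\epsilon$ and $W/\epsilon$ below are at most $n^{1-\gamma}$ for a fixed $\gamma>0$.

For arbitrary weights, a $(1+\epsilon)$-approximate solution that exceeds each capacity by at most $c\ge 1$ edges takes $\Theta(\sqrt{n\log^* n/(c\epsilon)})$ deterministic rounds. For weights in $[1,W]$, selecting a $(1+\epsilon)$-approximate cover that is feasible for the original capacities, without reporting the edge assignment, takes $\Theta(\sqrt{nW\log^* n/\epsilon})$ deterministic rounds. For randomized algorithms with success probability $2/3$, both complexities are smaller by exactly a factor $\Theta(\sqrt{\log^* n})$.

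**Keywords:** Vertex Cover, Hard Capacities, Distributed Algorithms, Lower Bounds

## 1 Introduction

An instance of *capacitated vertex cover* (capVC) consists of a simple graph $G=(V,E)$, weights $\mathtt{wt}_v\ge 0$ and integer capacities $B_v\ge 1$. A *solution with overload $c$* is a set $C\subseteq V$ together with a map $\pi:E\to C$ such that

1. $\pi(e)$ is an endpoint of $e$, for every edge $e$, and
2. $|\pi^{-1}(v)|\le B_v+c$, for every $v\in C$.

A set $C$ is *feasible* if it has such a map with $c=0$. We assume throughout that a feasible set exists. We write $C^*$ for a cheapest one and $\mathtt{opt}$ for its weight. Approximation ratios always refer to $\mathtt{opt}$.

We work in the LOCAL model, where the vertices of $G$ communicate in synchronous rounds, and neither message size nor local computation is restricted. The vertices know an upper bound $n$ on $|V|$ and have distinct identifiers in $\{1,\dots,n^2\}$. A randomized algorithm must succeed with probability at least $2/3$.

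Grandoni, Könemann, Panconesi and Sozio [12] compute a $(2+\epsilon)$-approximation with loads at most $(4+\epsilon)B_v$ in $O(\log(nW)/\epsilon)$ rounds, where $W$ is the ratio of the extreme weights. They also identify two obstacles to reducing the loads. An assignment with no overload needs linear time on a ring. Moreover, with uniform capacity $B$, an overload below $B/k$ needs $k$ rounds on graphs with $\Theta(Bk)$ vertices [12, Theorem 3]. In terms of $n$, overload $c$ therefore needs $\Omega(\sqrt{n/c})$ rounds.

This leaves two questions. The first is whether the last bound is the true cost of a small overload. The second concerns overload zero. On the ring only the assignment is hard to find, while the other lower bound relies on vertices of weight zero. Neither argument rules out choosing a cheap and exactly feasible *set* quickly when the weights are bounded. We study the two corresponding problems.

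- **The $c$-overload problem.** The weights are arbitrary and $c\ge1$ is an integer. The algorithm must output a solution $(C,\pi)$ with overload $c$.
- **The selection problem.** The weights lie in $[1,W]$. Each vertex outputs only whether it belongs to $C$, and $C$ must be feasible.

**Related work.** In the sequential setting, weighted capVC is as hard to approximate as set cover [5], while unit weights admit ratio 2 even on multigraphs [13, 20]. Kuhn and Moscibroda [14] showed that capacitated dominating set is non-local, and becomes much more local under a multiplicative violation.

Orientations whose out-degrees exceed a feasible bound by a factor $1+\delta$ can be found in time polynomial in $\log n$ and $1/\delta$ [11, 19]; see [1] for a related load-balancing problem. An additive overload corresponds to $\delta=c/B$, which can be of order $1/n$. Covering programs with local constraints have polylogarithmic-time approximation schemes [10, 4]. These do not apply directly, because the constraints that make a set feasible can stretch across the whole graph.

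Complexities near $\sqrt n$ occur elsewhere. Three-coloring bipartite graphs takes $\sqrt n$ rounds up to polylogarithmic factors [6]. Polynomial deterministic bounds for near-equitable coloring are tight up to a factor $\log^* n$ [18], and problems with prescribed complexities $n^a\log^b n$ are constructed in [3].

**Our contribution.** We settle both problems up to constant factors for ratios at most $5/4$. Fix $\gamma\in(0,1)$. Hidden constants may depend on $\gamma$, and $n$ is sufficiently large.

**Theorem 1** *Let $0<\epsilon\le1/4$, and let $c\ge1$ be an integer with $c/\epsilon\le n^{1-\gamma}$. The round complexity of the $c$-overload problem with ratio $1+\epsilon$ is*
$$\Theta\left(\sqrt{\frac{n\log^* n}{c\,\epsilon}}\right)\ \textit{deterministically, and}\quad \Theta\left(\sqrt{\frac{n}{c\,\epsilon}}\right)\ \textit{with randomization.}$$

**Theorem 2** *Let $0<\epsilon\le1/4$ and $W\ge1$, with $W/\epsilon\le n^{1-\gamma}$. The round complexity of the selection problem with ratio $1+\epsilon$ is*
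$$\Theta\left(\sqrt{\frac{nW\log^* n}{\epsilon}}\right)\ \textit{deterministically, and}\quad \Theta\left(\sqrt{\frac{nW}{\epsilon}}\right)\ \textit{with randomization.}$$

Theorem 1 raises the lower bound of [12] by a factor $\sqrt{\log^* n/\epsilon}$ for deterministic near-optimal algorithms, and shows that it cannot be raised further. It also shows that one extra edge per vertex reduces the complexity from linear to about $\sqrt n$ for constant $\epsilon$. By Theorem 2, a near-optimal unit-weight cover can be chosen in sublinear time with no violation at all.

A larger constant ratio does not help randomized algorithms.

**Theorem 3** *Let $\alpha>1$ be a constant, and let $c,W\le n^{1-\gamma}$. With ratio $\alpha$, the randomized round complexity is $\Theta(\sqrt{n/c})$ for the $c$-overload problem and $\Theta(\sqrt{nW})$ for the selection problem.*

The first lower bound in Theorem 3 is essentially that of [12]; the new part is its tightness. For ratios above $5/4$ we determine the deterministic complexities only up to a factor $\sqrt{\log^* n}$. Unlike the algorithm of [12], ours use large messages and solve NP-hard subproblems. Their purpose is to show that the lower bounds are optimal.

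Several ingredients are borrowed. The pipes in our lower bounds adapt the layered graphs of [12]. Approximation lower bounds involving $\log^* n$ go back to [7, 15], and we use the Ramsey argument of [7]. Coloring low-degree leaders and merging the others comes from [2]. Paying for a local optimum along a cheap boundary appears in [10, 4], and short augmenting paths under slack appear in [11, 1]. Bounding a cut by the product of two layer sizes is familiar from [9].

**Organization of the paper.** Section 2 constructs a family of balls of small volume. This construction is what keeps logarithmic factors out of our running times. Sections 3 and 4 use it to prove the upper bounds in Theorems 1 and 2, which imply those in Theorem 3. Section 5 proves all the lower bounds and can be read independently.

## 2 A family of thin balls

### 2.1 Parameters

Let $N_r(X)$ be the set of vertices within distance $r$ of $X$. The *weak diameter* of a set is the largest distance in $G$ between two of its vertices.

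Put $\mu=c$ for the overload problem and $\mu=1/W$ for the selection problem. Put $\lambda=\log^* n$ for deterministic algorithms and $\lambda=1$ for randomized ones. Define the constants $k=\lceil 8/\gamma\rceil$ and $d=3\cdot9^k$. Let $R$ be the smallest power of 9 with
$$R^2\ge \frac{10^5d\,n}{\lambda\mu\epsilon}.\tag{1}$$
Every upper bound in Theorems 1 and 2 has the form $O(\lambda R)$. The hypotheses of either theorem give
$$\epsilon R\ge n^{\gamma/2}/\sqrt\lambda,\tag{2}$$
and in particular $R^k\ge n$. We call a pair $(y,r)$ *thin* if
$$|N_{2r}(y)|\le \frac n\lambda\left(\frac rR\right)^k.$$

### 2.2 The algorithm

We use the following consequence of Linial's algorithm [16]. Suppose a graph has constant maximum degree $\Delta$ and its vertices have distinct names in $\{1,\dots,S\}$. Then a proper $(\Delta+1)$-coloring and a maximal independent set can be computed in $O(\log^* S)$ rounds.

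The algorithm maintains a set $Y$ of *leaders*, initially $V$, and a family $\mathcal B$ of colored thin pairs, initially empty. It has one phase for each $r=1,9,81,\dots,R$. In phase $r$, two leaders are *close* if their distance is at most $4r$. A leader is *crowded* if it is close to at least $d$ others. Both notions refer to $Y$ at the start of the phase.

**Step 1.** Color the uncrowded leaders with $d$ colors so that close ones get different colors. If $y$ is uncrowded and $(y,r)$ is thin, add $(y,r)$ to $\mathcal B$ with the color of $y$.

**Step 2.** Each crowded leader points to $d$ leaders close to it. A leader is *popular* if at least $d^2$ leaders point to it. Consider the crowded leaders that point to no popular leader, and join two of them if they point to a common leader. The resulting graph has maximum degree below $d^3$. Compute a maximal independent set $I$ in it.

**Step 3.** The new leaders are the popular leaders, the members of $I$, and the uncrowded leaders $y$ for which $(y,r)$ is not thin.

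Let $M_r=d^2\lambda(R/r)^k$. The deterministic version uses identifiers as names. In the randomized version, each leader draws a fresh uniform name from $\{1,\dots,M_r^3\}$ in phase $r$. An execution is *successful* if no two leaders have the same name in any phase.

### 2.3 Analysis

A vertex is *covered* if it lies in $N_r(y)$ for some $(y,r)\in\mathcal B$.

**Lemma 1** *The algorithm takes $O(\lambda R)$ rounds, and the randomized version is successful with probability at least $2/3$. After a successful execution there are $O(\lambda)$ leaders, and every uncovered vertex is within distance $9R$ of one of them.*

**Proof:** We show by induction that, if no names have collided before phase $r$, then at its start $|Y|\le M_r$ and every uncovered vertex is within distance $r$ of $Y$. This holds for $r=1$ because $R^k\ge n$.

Consider phase $r$. The uncrowded leaders $y$ whose sets $N_{2r}(y)$ contain a given vertex are pairwise close, so there are at most $d$ of them. Hence at most $d\lambda(R/r)^k=M_r/d$ uncrowded leaders fail the thinness test.

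There are at most $d|Y|$ pointers, so at most $|Y|/d$ leaders are popular. The members of $I$ point to disjoint sets of size $d$, so $|I|\le|Y|/d$. The number of new leaders is therefore at most $3M_r/d=M_{9r}$.

Every crowded leader is within distance $8r$ of a popular leader or of $I$. An uncrowded leader is dropped only when its radius-$r$ ball becomes covered. This completes the induction, and the case $r=9R$ is the last claim of the lemma.

One round on either auxiliary graph takes $O(r)$ rounds on $G$. The deterministic time is thus $\sum_r O(r\log^* n)=O(R\log^* n)$. In the randomized version, phase $r=R/9^i$ takes $O(r\log^*M_r)=O((i+1)R/9^i)$ rounds, which sums to $O(R)$. The probability that the first collision occurs in phase $r$ is at most $1/M_r$, and $\sum_r1/M_r\le2/d^2<1/3$. ■

From now on we assume a successful execution; no further randomness is used. Let $U$ be the final set of uncovered vertices. When a pair $(y,r)$ is understood, $L_j$ denotes the set of vertices at distance exactly $j$ from $y$.

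**Lemma 2** *The family $\mathcal B$ has the following properties.*

*(a) Every $(y,r)\in\mathcal B$ satisfies $r\ge Rn^{-1/k}$ and $|N_{2r}(y)|\le \mu\epsilon r^3/(10^5dR)$.*

*(b) Pairs of equal radius and color have disjoint sets $N_{2r}(y)$. For all non-negative vertex weights $f$,*
$$\sum_{(y,r)\in\mathcal B}\frac rR\,f(N_{2r}(y))\le 2d\,f(V).$$

*(c) Every component of $G[N_{4R}(U)]$ has weak diameter $O(\lambda R)$.*

*(d) Suppose each $(y,r)\in\mathcal B$ chooses an index $j$ with $r\le j<2r$ and puts all edges between $L_j$ and $L_{j+1}$ into a set $F$. Then every component of $G-F$ has weak diameter $O(\lambda R)$.*

**Proof:** Part (a) follows from thinness, using $|N_{2r}(y)|\ge1$ for the first claim, and $k\ge3$ and (1) for the second.

Leaders of the same color in phase $r$ are more than $4r$ apart. Summing over the $d$ colors and using $\sum_r r/R\le 2$ gives (b).

For (c), map each vertex of the component to a final leader within distance $13R$. Adjacent vertices are mapped to leaders at distance at most $26R+1$. Since there are $O(\lambda)$ leaders, any two that are used are linked by a chain of $O(\lambda)$ such steps.

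For (d), a component that meets $N_r(y)$ for some $(y,r)\in\mathcal B$ lies inside $N_{2r}(y)$. Any other component lies inside $U$, and (c) applies. ■

## 3 An algorithm with additive overload

Here $\mu=c$. As in [12], we first choose the cover and then assign the edges. We repeatedly use one observation: if $C$ is feasible for $G[X]$ and $X'\subseteq X$, then $C\cap X'$ is feasible for $G[X']$.

### 3.1 Vertex-selection phase

Each pair $(y,r)\in\mathcal B$ computes a cheapest feasible set $C_{y,r}$ for $G[N_{2r}(y)]$. It then sets
$$J=\left\lceil\frac{4dR}{\epsilon r}\right\rceil,\qquad h=\left\lfloor\frac r{3J}\right\rfloor .$$
We have $J\le 8dR/(\epsilon r)$. By Lemma 2(a) and (2),
$$\frac rJ\ge\frac{\epsilon r^2}{8dR}\ge\frac{\epsilon R\,n^{-2/k}}{8d}\ge\frac{n^{\gamma/4}}{8d\sqrt\lambda}\ge6 .$$
Hence $h\ge2$ and $h\ge r/(6J)$.

The layers $L_{r+1},\dots,L_{2r}$ contain $J$ disjoint *windows*, each a union of $2h+1$ consecutive layers. The pair chooses a window $Z=L_{j-h}\cup\dots\cup L_{j+h}$ with
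$$\mathtt{wt}(C_{y,r}\cap Z)\le\frac2J\,\mathtt{wt}(C_{y,r})\quad\text{and}\quad |Z|\le\frac2J\,|N_{2r}(y)|.$$
Such a window exists because each condition fails for fewer than half of the windows. Lemma 2(a) and the inequality $\epsilon r/(dR)\le 8/J$ give
$$|Z|\le\frac{16\,c\,r^2}{10^5J^2}<\frac{c\,h^2}{36}.\tag{3}$$

The pair adds $C_{y,r}\cap Z$ to the cover $C$, and puts the edges between $L_j$ and $L_{j+1}$ into $F$. Finally, each component $P$ of $G-F$ adds to $C$ a cheapest feasible set for $G[P]$. By Lemma 2(d), the phase takes $O(\lambda R)$ rounds.

**Lemma 3** *The set $C$ is a vertex cover of weight at most $(1+\epsilon)\mathtt{opt}$.*

**Proof:** Every edge lies inside a chosen window or a component of $G-F$, so it has an endpoint in $C$. A component $P$ pays at most $\mathtt{wt}(C^*\cap P)$, and these payments total at most $\mathtt{opt}$. A pair $(y,r)$ pays at most
$$\frac2J\,\mathtt{wt}(C^*\cap N_{2r}(y))\le\frac{\epsilon}{2d}\cdot\frac rR\,\mathtt{wt}(C^*\cap N_{2r}(y)).$$
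By Lemma 2(b), the pairs together pay at most $\epsilon\,\mathtt{opt}$. ■

For $S\subseteq C$, let $\mathrm{dem}(S)$ be the number of edges that have no endpoint in $C\setminus S$. Write $B(S)=\sum_{v\in S}B_v$.

**Lemma 4** *If $S\subseteq C$ and $N_1(S)$ lies inside one chosen window or one component of $G-F$, then $\mathrm{dem}(S)\le B(S)$.*

**Proof:** Let $X$ be that window or component. Each edge counted by $\mathrm{dem}(S)$ has an endpoint in $S$, so it belongs to $G[X]$. Some subset of $C$ is feasible for $G[X]$. The corresponding assignment must send all these edges to $S$. ■

### 3.2 Edge-assignment phase

We maintain a partial assignment of edges to their endpoints in $C$, with loads at most $B_v+c$. A vertex is *full* if its load equals $B_v+c$. For $u,v\in C$, draw an arc $u\to v$ if the edge $uv$ is assigned to $u$.

An *escape path* from $x\in C$ is a directed path, possibly of length zero, from $x$ to a vertex that is not full. Reassigning every edge of such a path to the head of its arc makes room for one more edge at $x$.

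**Lemma 5** *For every such partial assignment, every $x\in C$ has an escape path. If $x\in N_r(y)$ for some $(y,r)\in\mathcal B$, then every shortest escape path from $x$ stays inside $N_{2r}(y)$.*

**Proof:** First let $x$ lie in $L_j\cup L_{j+1}$, where $Z=L_{j-h}\cup\dots\cup L_{j+h}$ is a chosen window. We claim that $x$ has an escape path of length at most $h-2$.

Suppose not. Let $S_i$ be the set of vertices reachable from $x$ along at most $i$ arcs, let $S_{-1}=\emptyset$, and put $a_i=|S_i\setminus S_{i-1}|$. For $i\le h-2$, all vertices of $S_i$ are full and $N_1(S_i)\subseteq Z$.

An edge assigned to $S_i$ is either counted by $\mathrm{dem}(S_i)$ or is an arc from $S_i\setminus S_{i-1}$ to $S_{i+1}\setminus S_i$. Since $G$ is simple, Lemma 4 gives $B(S_i)+c|S_i|\le B(S_i)+a_ia_{i+1}$. Thus
$$a_ia_{i+1}\ge c|S_i|\qquad(0\le i\le h-2).$$
In particular $|S_1|\ge c$. For $2\le 2t\le h-2$ we also get
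$$|S_{2t+1}|=|S_{2t-1}|+a_{2t}+a_{2t+1}\ge|S_{2t-1}|+2\sqrt{c\,|S_{2t-1}|}.$$
By induction, $|S_{2t-1}|\ge ct^2/4$ for $1\le t\le\lfloor h/2\rfloor$. As $S_{h-1}\subseteq Z$ and $\lfloor h/2\rfloor\ge h/3$, we obtain $|Z|\ge ch^2/36$. This contradicts (3) and proves the claim.

Now let $x\in C$ be arbitrary, and let $S$ be the set of all vertices reachable from it. If $S$ contains an endpoint of an edge of $F$, the claim supplies an escape path. Otherwise $N_1(S)$ lies in one component of $G-F$. No arc leaves $S$, so the load of $S$ is at most $\mathrm{dem}(S)\le B(S)$. Hence some vertex of $S$ is not full.

Finally, take a shortest escape path from $x\in N_r(y)$, and let $L_j$ be the middle layer of the window chosen by $(y,r)$. The path stays inside $N_j(y)$ until it first meets $L_j$. By the claim, it then ends within $h-2$ further steps. It therefore stays inside $N_{2r}(y)$. ■

Let each edge be *owned* by one of its endpoints in $C$, and start with the empty assignment. We process the radii, and the $d$ colors of each radius, one after another. In its turn, a pair $(y,r)$ collects the current state of $N_{2r}(y)$. It then assigns, one at a time, all unassigned edges owned by vertices of $N_r(y)$, using escape paths inside $N_{2r}(y)$.

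These paths exist by Lemma 5. Pairs that act simultaneously work in disjoint vertex sets by Lemma 2(b), so they do not interfere. This takes $\sum_r O(dr)=O(R)$ rounds.

Every remaining edge is owned by a vertex of $U$. Consider a shortest escape path from such a vertex. If it leaves $U$, its first covered vertex lies in some $N_r(y)$, and by Lemma 5 the rest of the path stays in $N_{2r}(y)$. The whole path therefore lies in one component of $G[N_{4R}(U)]$. These components can finish the assignment independently, in $O(\lambda R)$ rounds by Lemma 2(c).

Together with Lemma 3, this proves the upper bounds in Theorem 1.

## 4 An algorithm without overload

Here $\mu=1/W$. Each pair $(y,r)\in\mathcal B$ chooses the index $j$ with $r\le j<2r$ that minimizes the number of edges between $L_j$ and $L_{j+1}$. It puts these edges into $F$.

**Lemma 6** *We have $|F|\le\epsilon\,\mathtt{opt}/W$.*

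**Proof:** Fix a pair, and let $\nu=|N_{2r}(y)|$ and $\tau=|C^*\cap N_{2r}(y)|$. Let $\nu_j$ and $\tau_j$ be the corresponding numbers for $L_j\cup L_{j+1}$. Since $G$ is simple and $C^*$ is a vertex cover, at most $\tau_j\nu_j$ edges join these two layers. By Cauchy–Schwarz,
$$\sum_{j=r}^{2r-1}\sqrt{\tau_j\nu_j}\le\sqrt{2\tau\cdot2\nu}.$$
The pair therefore contributes at most $4\tau\nu/r^2$ edges. By Lemma 2(a), this is at most $\frac{\epsilon}{2dW}\cdot\frac rR\,\tau$. Lemma 2(b) now gives $|F|\le\epsilon|C^*|/W$. All weights are at least 1, so $|C^*|\le\mathtt{opt}$. ■

A component of $G-F$ cannot tell which edges of $F$ it will have to take, so it prepares for every possibility. Replace each edge of $F$ by two *stubs*, one at each endpoint. A stub can be assigned only to its own vertex. The stubs and the edges outside $F$ are called *items*.

For $X\subseteq V$, let $\rho(X)$ be the largest number of items that can be assigned to $X$ within the original capacities. Each component $P$ of $G-F$ selects a cheapest $C_P\subseteq P$ with $\rho(C_P)=\rho(P)$. The output $C$ is the union of these sets. By Lemma 2(d), this takes $O(\lambda R)$ rounds.

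**Lemma 7** *The set $C$ is feasible, and $\mathtt{wt}(C)\le\mathtt{opt}+W|F|$.*

**Proof:** The function $\rho$ is additive over components, so $C$ is a cheapest set with $\rho(C)=\rho(V)$. Give each vertex $v$ exactly $B_v$ *slots*, and view assignments as matchings between items and slots.

Fix an assignment of $E$ to $C^*$ with no overload. Let $\mathcal I$ consist of the edges outside $F$ and, for each edge of $F$, the stub at the endpoint that receives it. Then $|\mathcal I|=|E|$, and $\mathcal I$ can be matched to slots of $C^*$.

There are $|E|+|F|$ items in total, so at most $|F|$ augmentations turn this matching into a maximum one. Each augmentation uses one new slot. Hence adding at most $|F|$ vertices to $C^*$ yields a set of value $\rho(V)$, which proves the weight bound.

For feasibility we use the exchange argument of Mendelsohn and Dulmage [17]. Let $M$ be a maximum matching that uses only slots of $C$. Among the matchings whose matched items are exactly $\mathcal I$, choose $M'$ with $|M\cap M'|$ largest.

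Suppose $M'$ uses a slot that $M$ does not use. This slot starts a path component of the symmetric difference of $M$ and $M'$. The path cannot have odd length, since it would then augment $M$. So it has even length and ends at a slot. Switching $M'$ along it keeps the same items matched and increases $|M\cap M'|$, a contradiction.

Thus $M'$ assigns all of $\mathcal I$ to $C$. Replacing the stubs by their edges gives an assignment of $E$ to $C$ with no overload. ■

Lemmas 6 and 7 prove the upper bounds in Theorem 2. For the upper bounds in Theorem 3, run the randomized algorithms with $\epsilon=\min\{1/4,\alpha-1\}$ and with $\gamma/2$ in place of $\gamma$.

## 5 Lower bounds

### 5.1 Pipes

Let $\alpha>1$ be a constant; for Theorems 1 and 2 take $\alpha=5/4$. The instances depend on an integer $m\ge1$, which will be $1$ or $O(\log^* n/\epsilon)$. For a sufficiently small constant $\kappa=\kappa(\alpha)>0$, put
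$$\ell=\left\lfloor\kappa\sqrt{\frac n{m\mu}}\right\rfloor,\qquad s=\lceil9\alpha\mu\ell\rceil .$$
The other parameters depend on the problem.

| Problem | $\mu$ | Allowed overload | Port size $q$ | Port vertex weight | Pipe vertex weight |
|---|---|---|---|---|---|
| $c$-overload | $c$ | $c$ | $s$ | $1$ | $0$ |
| Selection | $1/W$ | $c=0$ | $s^2$ | $W$ | $1$ |

Under the hypotheses of the theorems, both $\ell$ and $\mu\ell$ tend to infinity. We may therefore assume $\ell\ge2$ and $18\le s\le10\alpha\mu\ell$. In both problems $c\ell\le s/9$.

A *pipe* has $\ell$ levels of $s$ vertices each. Consecutive levels are completely joined, and every pipe vertex has capacity $s$. A *port* is a set of $q$ vertices of capacity $n$.

To *attach* a port to an end level of a pipe, add $s^2$ edges between them so that each vertex of the level gets $s$ of these edges and each port vertex gets $s^2/q$. For $q=s$ this is a complete bipartite graph. For $q=s^2$ it is a union of disjoint stars.

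Our instances have at most $2m$ pipes and $2m$ ports. Their size is at most $2m(\ell s+q)=O(\alpha^2m\mu\ell^2)$, which is at most $n$ when $\kappa$ is small.

The first lemma follows the argument of [12].

**Lemma 8** *For either problem, a randomized algorithm with ratio $\alpha$ needs $\Omega(\sqrt{n/\mu})$ rounds.*

**Proof:** Let $m=1$. Take one pipe and attach a port $X$ to its last level. The pipe alone is feasible: each level takes the $s^2$ edges on its side facing $X$. Selecting $q/2$ vertices of $X$ costs more than $\alpha$ times the weight of the pipe. This is clear for the overload problem, and for selection it follows from $s^2W/2>\alpha\ell s$. Hence $|C\cap X|<q/2$ with probability at least $2/3$.

Now lower the capacities in the first level to 1. The instance remains feasible: $X$ takes its own edges, and each level except the first takes the edges to the preceding level. There are $\ell s^2$ edges, and the pipe can take at most $(\ell-1)s^2+s+c\ell s$ of them. So $X$ must take at least $s^2/2$ edges, and $|C\cap X|\ge q/2$ with probability at least $2/3$.

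The first level is at distance $\ell$ from $X$. With fewer than $\ell$ rounds, the outputs on $X$ have the same distribution in both instances, a contradiction. ■

This completes the proof of Theorem 3.

### 5.2 Ladders

The *ladder* $H_m$ has $m$ *stations*. Station $i$ consists of two ports $A_i^0$ and $A_i^1$, completely joined to each other. For every $i<m$ and $\sigma\in\{0,1\}$ there is a pipe with $A_i^\sigma$ attached to its first level and $A_{i+1}^\sigma$ attached to its last level. Each pipe is thus incident to $(\ell+1)s^2$ edges. Stations $i$ and $i'$ are at distance at least $|i-i'|(\ell+1)$.

Select all pipes and the ports $A_i^{i\bmod 2}$. The selected ports take all their incident edges. Every pipe has one selected port, and each of its levels takes the edges on its side facing away from that port. This set is therefore feasible. Call its weight $\Phi$, so that $\mathtt{opt}\le\Phi$.

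Given an output $C$, say that station $i$ has *type* 0 if $A_i^0\subseteq C$, and type 1 otherwise. If $C$ is a vertex cover, a station of type $\sigma$ has $A_i^\sigma\subseteq C$. An index $i<m$ is a *defect* if stations $i$ and $i+1$ have the same type.

**Lemma 9** *For either problem, a valid output on $H_m$ with ratio $1+\epsilon$ has at most $3\epsilon m$ defects.*

**Proof:** Let $D$ be the number of defects. Suppose station $i$ has $q+x_i$ selected vertices, so that $x_i\ge0$.

At a defect $i$ with common type $\sigma$, the pipe on side $1-\sigma$ has only $x_i+x_{i+1}$ selected port vertices. Counting the edges incident to this pipe gives
$$(\ell+1)s^2\le\ell s(s+c)+\frac{s^2}{q}(x_i+x_{i+1}).$$
Hence $x_i+x_{i+1}\ge q(1-c\ell/s)$. Summing over the defects,
$$\sum_i x_i\ge\frac{qD}2\left(1-\frac{c\ell}s\right).\tag{4}$$

For the overload problem, $\Phi=mq$. By (4), $\mathtt{wt}(C)\ge\Phi+4qD/9\ge\Phi\,(1+D/(3m))$.

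For selection, we must also account for savings inside the pipes. Let $z_i$ be the number of unselected vertices in the two pipes between stations $i$ and $i+1$. Each vertex of these two stations is incident to exactly one edge of these pipes, so
$$2(\ell+1)s^2\le s(2\ell s-z_i)+2q+x_i+x_{i+1}.$$
As $q=s^2$, this gives $z_i\le(x_i+x_{i+1})/s$. Using $s\ge18$ and (4) with $c=0$,
$$\mathtt{wt}(C)\ge\Phi+\left(W-\frac2s\right)\sum_ix_i\ge\Phi+\frac49\,qWD .$$
Since $\ell\le sW/9$, we have $\Phi\le mqW+2m\ell s\le\frac{11}9mqW$. Again $\mathtt{wt}(C)\ge\Phi\,(1+D/(3m))$.

In both cases the claim follows from $\mathtt{wt}(C)\le(1+\epsilon)\mathtt{opt}\le(1+\epsilon)\Phi$. ■

A good solution thus yields a nearly proper 2-coloring of a path with $m$ nodes, on which every step costs more than $\ell$ rounds. It remains to choose $m$.

**Lemma 10** *For either problem, a randomized algorithm with ratio $1+\epsilon\le5/4$ needs $\Omega(\sqrt{n/(\mu\epsilon)})$ rounds.*

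**Proof:** For $\epsilon>1/20$ this is Lemma 8. Otherwise let $m=\lfloor1/(4\epsilon)\rfloor\ge5$, and build $H_m$ and $H_{m-1}$ with the same $\ell$ and $s$. By Lemma 9, a correct output has no defect in either ladder. The first and last stations must therefore have equal types in one ladder and different types in the other.

Suppose the algorithm takes $T\le m\ell/4$ rounds. In each ladder, the radius-$(T+1)$ neighborhoods of the two end stations are disjoint. These neighborhoods look the same in both ladders, and we give them the same identifiers. The pair of end types then has the same distribution in both instances. So the algorithm succeeds with probability at most $1/2$ on one of them.

Hence $T>m\ell/4=\Omega(\sqrt{nm/\mu})$, as claimed. ■

For the deterministic bound we use Ramsey's theorem with the estimate of Erdős and Rado [8], in the following weak form. There is an absolute constant $K$ such that, whenever $b\ge p$ and $\log^* n\ge2p+\log^* b+K$, every 2-coloring of the $p$-subsets of $\{1,\dots,n\}$ is constant on the $p$-subsets of some $b$-element set.

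**Lemma 11** *For either problem, a deterministic algorithm with ratio $1+\epsilon\le5/4$ needs $\Omega(\sqrt{n\log^* n/(\mu\epsilon)})$ rounds.*

**Proof:** Let $g$ be the largest odd integer with $g\le1/(4\epsilon)$, so that $g=\Theta(1/\epsilon)$. Put
$$t=\lfloor(\log^* n)/5\rfloor,\qquad b=20t,\qquad m=bg .$$
Divide $H_m$ into $b$ *blocks* of $g$ consecutive stations, placing each pipe in the block of the station that precedes it. We give the blocks increasing labels from $\{1,\dots,n\}$. A block with label $a$ receives the identifiers $(a-1)n+1,(a-1)n+2,\dots$, in one fixed pattern common to all blocks.

Suppose the algorithm takes fewer than $tg\ell$ rounds. For $t<j\le b-t$, the type of the first station of block $j$ is then determined by the labels of blocks $j-t,\dots,j+t$. The rule that determines it is the same for every such $j$. It therefore defines a 2-coloring of the $(2t+1)$-subsets of $\{1,\dots,n\}$, where subsets that never occur are colored arbitrarily.

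For large $n$, Ramsey's theorem provides $b$ labels on which this coloring is constant. Give these labels to the blocks in increasing order. The first stations of blocks $t+1,\dots,b-t$ now all have the same type. Since $g$ is odd, there is a defect between any two consecutive ones. The number of defects is thus at least
$$b-2t-1=18t-1>15t\ge3\epsilon m,$$
which contradicts Lemma 9.

The algorithm therefore needs at least $tg\ell=m\ell/20=\Omega(\sqrt{nm/\mu})$ rounds. As $m=\Theta(\log^* n/\epsilon)$, the lemma follows. ■

Substituting $\mu=c$ and $\mu=1/W$ in Lemmas 10 and 11 completes the proofs of Theorems 1 and 2.

## References

[1] S. Assadi, A. Bernstein, and Z. Langley. Improved bounds for distributed load balancing. In *Proceedings, International Symposium on Distributed Computing*, 2020.

[2] B. Awerbuch, A. V. Goldberg, M. Luby, and S. A. Plotkin. Network decomposition and locality in distributed computation. In *Proceedings, IEEE Symposium on Foundations of Computer Science*, 1989.

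[3] F. Casagrande, P. Fraigniaud, B. Jauregui, and M. Rabie. A simple construction of locally checkable problems filling the LOCAL complexity gaps in graphs with arbitrary large degrees. arXiv:2608.18684, 2026.

[4] Y.-J. Chang and Z. Li. The complexity of distributed approximation of packing and covering integer linear programs. In *Proceedings, ACM Symposium on Principles of Distributed Computing*, 2023.

[5] J. Chuzhoy and J. Naor. Covering problems with hard capacities. In *Proceedings, IEEE Symposium on Foundations of Computer Science*, 2002.

[6] X. Coiteux-Roy, F. d'Amore, R. Gajjala, F. Kuhn, F. Le Gall, H. Lievonen, A. Modanese, M.-O. Renou, G. Schmid, and J. Suomela. No distributed quantum advantage for approximate graph coloring. In *Proceedings, ACM Symposium on Theory of Computing*, 2024.

[7] A. Czygrinow, M. Hańćkowiak, and W. Wawrzyniak. Fast distributed approximations in planar graphs. In *Proceedings, International Symposium on Distributed Computing*, 2008.

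[8] P. Erdős and R. Rado. Combinatorial theorems on classifications of subsets of a given set. *Proc. London Math. Soc. (3)*, 2:417–439, 1952.

[9] S. Even and R. E. Tarjan. Network flow and testing graph connectivity. *SIAM J. Comput.*, 4(4):507–518, 1975.

[10] M. Ghaffari, F. Kuhn, and Y. Maus. On the complexity of local distributed graph problems. In *Proceedings, ACM Symposium on Theory of Computing*, 2017.

[11] M. Ghaffari and H.-H. Su. Distributed degree splitting, edge coloring, and orientations. In *Proceedings, ACM-SIAM Symposium on Discrete Algorithms*, 2017.

[12] F. Grandoni, J. Könemann, A. Panconesi, and M. Sozio. A primal-dual bicriteria distributed algorithm for capacitated vertex cover. *SIAM J. Comput.*, 38(3):825–840, 2008.

[13] M.-J. Kao. Iterative partial rounding for vertex cover with hard capacities. In *Proceedings, ACM-SIAM Symposium on Discrete Algorithms*, 2017.

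[14] F. Kuhn and T. Moscibroda. Distributed approximation of capacitated dominating sets. In *Proceedings, ACM Symposium on Parallelism in Algorithms and Architectures*, 2007.

[15] C. Lenzen and R. Wattenhofer. Leveraging Linial's locality limit. In *Proceedings, International Symposium on Distributed Computing*, 2008.

[16] N. Linial. Locality in distributed graph algorithms. *SIAM J. Comput.*, 21(1):193–201, 1992.

[17] N. S. Mendelsohn and A. L. Dulmage. Some generalizations of the problem of distinct representatives. *Canad. J. Math.*, 10:230–241, 1958.

[18] A. Nir and D. Peleg. Distributed near-equitable coloring in the LOCAL model. arXiv:2609.26190, 2026.

[19] H.-H. Su and H. T. Vu. Distributed dense subgraph detection and low outdegree orientation. In *Proceedings, International Symposium on Distributed Computing*, 2020.

[20] S. C.-W. Wong. Tight algorithms for vertex cover with hard capacities on multigraphs and hypergraphs. In *Proceedings, ACM-SIAM Symposium on Discrete Algorithms*, 2017.
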